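\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\setlist[enumerate]{label=\textup{(\alph*)},itemsep=0pt,topsep=3pt}
\setlist[itemize]{itemsep=0pt,topsep=3pt}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Heavy-ball Differential Equation Requires $\Omega(\eps^{-7/4})$ Time
for Any Nonnegative Friction and Any Order of Smoothness}
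\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With suitable friction and averaging, the heavy-ball differential equation
finds an $\eps$-stationary point of a nonconvex function with Lipschitz
gradient and Hessian in $O(\eps^{-7/4})$ time. When the third derivative is
also Lipschitz, the complexity of first-order methods drops to
$\tilde\Theta(\eps^{-5/3})$. We prove that the differential equation does not
share this improvement. For every $p\ge2$, we construct a function of
$O(\eps^{-3})$ variables whose initial gap and first $p$ Lipschitz constants are
bounded independently of $\eps$, and on which every trajectory started at rest
from the origin needs $\Omega(\eps^{-7/4})$ time. The same function works for
every nonnegative time-dependent friction, even one chosen with full knowledge
of the function, and for all restarts and outputs in the convex hull of the past
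trajectory. A corresponding bound holds for Nesterov's method with a constant
step size, arbitrary momentum parameters in $[0,1]$, and such restarts. Both
bounds are tight in $\eps$. For these dynamics, restarts therefore cannot replace
negative curvature exploitation under third-order smoothness.
\end{abstract}

\section{Introduction}

This paper concerns the unconstrained problem
\[
  \min_{x\in\R^d} f(x)
\]
for a smooth, lower-bounded function $f$ that need not be convex. The goal is an
\emph{$\eps$-stationary point}, meaning a point with $\norm{\nabla f(x)}\le\eps$,
and we are interested in worst-case bounds that do not depend on $d$.

When the gradient and Hessian are Lipschitz continuous, the optimal number of
gradient evaluations is $\Theta(\eps^{-7/4})$~\cite{LL,Zhou}. Two mechanisms have
commonly been added to accelerated gradient descent (AGD)~\cite{Nesterov} or the
heavy-ball (HB) method~\cite{Polyak} to reach this exponent: negative curvature
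exploitation~\cite{CDHS17,JNJ} and restarts~\cite{LL,MT1,MT2}. Okamura, Marumo,
and Takeda~\cite{OMT} showed that neither is needed in continuous time. They
studied the HB ordinary differential equation (HB-ODE)
\begin{equation}\label{eq:ode}
  \ddot x(t)=-\alpha(t)\dot x(t)-\nabla f(x(t))
\end{equation}
with constant friction $\alpha=\Theta(T^{-1/7})$ on the horizon $[0,T]$, and
proved that an exponentially weighted average of the solution becomes
$\eps$-stationary by time $T=O(\eps^{-7/4})$.

One more derivative changes the oracle complexity. If the third derivative is
Lipschitz, AGD with regularization and negative curvature exploitation needs only
$\tilde O(\eps^{-5/3})$ gradients~\cite{CDHS17}, and this exponent is
optimal~\cite{Zhou}. Oracle lower bounds thus leave room to improve the result
of~\cite{OMT} on smoother functions. We ask whether its exponent $7/4$ can be
lowered by some combination of the following:
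\begin{itemize}
\item assuming Lipschitz continuity of more derivatives;
\item choosing another friction $\alpha(t)\ge0$, possibly by feedback;
\item restarting, or averaging the trajectory with other nonnegative weights.
\end{itemize}

\paragraph{Our contribution.}
The answer is negative. For each $p\ge2$ and small $\eps$, we give one function
of $O(\eps^{-3})$ variables with $p$ Lipschitz derivatives on which all of these
variants, started at rest from the origin, need $\Omega(\eps^{-7/4})$ time
(Theorem~\ref{thm:ode}). A restart may move to any point in the convex hull of
the past trajectory. The function is fixed \emph{before} the friction, the
restarts, and the weights, so the obstruction is not a lack of information.

The proof also applies in discrete time (Theorem~\ref{thm:discrete}). In
particular, AGD with a constant step size of at most $1/L_1$, where $L_1$ is the
Lipschitz constant of the gradient, needs $\Omega(\eps^{-7/4})$ iterations under
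every rule for momentum in $[0,1]$ and for such restarts
(Corollary~\ref{cor:methods}). For $p\ge3$, this raises the lower bound
$\Omega(\eps^{-5/3})$ that these methods inherit from~\cite{Zhou}, and it matches
the upper bound of~\cite{LL}. We know of no earlier polynomial separation between
restarts and negative curvature exploitation.

To keep the higher derivatives bounded, we use a function that is a cubic
polynomial in the region of interest. The difficulty is that a cubic has
directions of very fast descent, and a ball with little friction gains ample
energy to reach them. We do not use an energy estimate. Instead, we construct
growing \emph{convex} sets of states that contain the frictionless motion and are
invariant under time reversal. Friction, restarts, and averaging all amount to
convex combinations of states and their time reversals, so they cannot leave
these sets.

\paragraph{Notation.}
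The symbol $\norm{\cdot}$ stands for the Euclidean norm of a vector and for the
induced norm of a matrix or multilinear form. We write $D^qf$ for the $q$th
derivative of $f$. Inequalities between vectors are componentwise. A constant is
\emph{absolute} if it depends on no parameter, and $\tilde O$ and $\tilde\Theta$
suppress logarithmic factors.

\section{Related Work}

\paragraph{HB-ODE for nonconvex functions.}
Our starting point is \cite[Theorem~1]{OMT}. If $f$ has a Lipschitz gradient, an
$L_2$-Lipschitz Hessian, and initial gap $\Delta$, then the friction
$\alpha=(3L_2)^{2/7}(\Delta/T)^{1/7}$ gives
\begin{equation}\label{eq:upper}
  \min_{0\le t\le T}\norm{\nabla f(\bar x(t))}
  \le\frac76(3L_2)^{1/7}\Bigl(\frac{\Delta}{T}\Bigr)^{4/7}+O(T^{-10/7})
\end{equation}
for a weighted average $\bar x$ of the solution. Ushiyama and Sato~\cite{US}
obtained the same order with the horizon-free friction
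$\alpha(t)=\Theta(t^{-1/7})$. Our lower bound covers both choices, as well as the
friction $3/t$ associated with AGD~\cite{SBC}.

\paragraph{First-order methods under higher-order smoothness.}
Jin et al.~\cite{JNJ} asked whether acceleration requires negative curvature
exploitation. For Lipschitz Hessians, Li and Lin~\cite[Theorem~1]{LL} showed that
restarts suffice: restarted AGD with step size $1/(4L_1)$ has complexity
$O(\Delta L_1^{1/2}L_2^{1/4}\eps^{-7/4})$. Later methods use velocity
control~\cite{US} or random parameters~\cite{Hermant} in place of restarts. For an
$L_3$-Lipschitz third derivative, Carmon et al.~\cite[Theorem~2]{CDHS17} proved
the bound
\begin{equation}\label{eq:guilty}
  O\bigl(\Delta L_1^{1/2}L_3^{1/6}\eps^{-5/3}\log(L_1\Delta/\eps^2)\bigr),
\end{equation}
and Xiong et al.~\cite{XJC} gave a parameter-free method with the same exponent.
Table~\ref{tab:rates} places our results among these.

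\begin{table}[t]
\centering
\caption{Dimension-free bounds when the derivatives of orders $1,\dots,p$ are
Lipschitz, for a fixed $p\ge3$.}\label{tab:rates}
\smallskip
\begin{tabular}{@{}lll@{}}
\toprule
 & Upper bound & Lower bound\\
\midrule
General first-order methods & $\tilde O(\eps^{-5/3})$ \cite{CDHS17,XJC}
  & $\Omega(\eps^{-5/3})$ \cite{Zhou,Zhang}\\
Constant-step AGD with restarts & $O(\eps^{-7/4})$ \cite{LL}
  & $\Omega(\eps^{-7/4})$ (Corollary~\ref{cor:methods})\\
HB-ODE (time) & $O(\eps^{-7/4})$ \cite{OMT,US}
  & $\Omega(\eps^{-7/4})$ (Theorem~\ref{thm:ode})\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Lower bounds.}
For deterministic first-order methods, Carmon et al.~\cite{CDHS21} proved the
bounds $\Omega(\eps^{-12/7})$ for $p=2$ and $\Omega(\eps^{-8/5})$ for $p\ge3$.
Zhou~\cite{Zhou}, whose work is closest to ours, sharpened them to
$\Omega(\eps^{-7/4})$ and $\Omega(\eps^{-5/3})$. Randomized versions appear
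in~\cite{Zhang,ZSS}. The exponent in Corollary~\ref{cor:methods} is therefore
already known for $p=2$. For $p\ge3$, the bound~\eqref{eq:guilty} shows that it
cannot follow from a general oracle lower bound. Lower bounds specific to the HB
method are known in strongly convex and convex optimization, for
constant~\cite{GTD} and predetermined~\cite{MZ} parameters, respectively.

\paragraph{Sources of the construction.}
Chain-shaped hard functions are standard~\cite{CDHS21}, and chains of quadratic
blocks with a scalar nonlinearity applied to a linear readout appear
in~\cite{Zhou}. Our nonlinearity is the logistic term of the Fisher--KPP
equation~\cite{Fisher,KPP}. Producing a prescribed memory kernel from harmonic
oscillators is a classical device in statistical mechanics~\cite{FKM}. Viewing
friction as random time reversal goes back to Kac's solution of the linear
telegraph equation~\cite{Kac}; our invariant sets extend this viewpoint to a
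concave force. For relations between momentum methods and the leapfrog scheme,
see~\cite{FSRV}.

\section{Analysis of Heavy-ball ODE}

Fix an integer $p\ge2$ and numbers $\Delta,L_1,\dots,L_p>0$. The initial point is
the origin, and the objective is required to satisfy the following conditions.

\begin{assumption}\label{asm}
The function $f\colon\R^d\to\R$ is of class $C^\infty$, and
\begin{enumerate}
\item $f(0)-\inf f\le\Delta$,
\item $\norm{D^qf(x)-D^qf(y)}\le L_q\norm{x-y}$ for all $x,y\in\R^d$ and
$1\le q\le p$.
\end{enumerate}
\end{assumption}

Our bounds involve the constant
\[
  L:=\min_{1\le q\le p}\Delta\Bigl(\frac{L_q}{\Delta}\Bigr)^{3/(q+1)}.
\]
The term with $q=2$ equals $L_2$. Thus $L=L_2$ whenever
$L_q\ge\Delta(L_2/\Delta)^{(q+1)/3}$ for the other values of $q$.

\subsection{Trajectories and Their Discrete Counterparts}

We first specify the continuous dynamics.

\begin{definition}\label{def:traj}
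A \emph{restarted trajectory} on $[0,T]$ consists of finitely many times
$0=t_0<t_1<\dots<t_m=T$ and, for each $j<m$, a $C^1$ curve
$x^j\colon[t_j,t_{j+1}]\to\R^d$ such that:
\begin{enumerate}
\item on $(t_j,t_{j+1})$, the velocity $\dot x^j$ is locally absolutely
continuous and \eqref{eq:ode} holds almost everywhere for some locally integrable
$\alpha\ge0$;
\item $\dot x^j(t_j)=0$;
\item $x^0(0)=0$, and for $j\ge1$ the point $x^j(t_j)$ lies in the convex hull of
the images of $x^0,\dots,x^{j-1}$.
\end{enumerate}
Its \emph{hull} is the convex hull of the images of all the curves.
\end{definition}

The case $m=1$ is the HB-ODE without restarts. The friction may be singular at
the ends of each interval, as $3/t$ is. The hull contains every average of the
trajectory with nonnegative weights.

In discrete time, a state is a pair of points. For $\eta>0$, the leapfrog step
and the time reversal are
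\[
  \Phi(x,x'):=\bigl(x',\,2x'-x-\eta\nabla f(x')\bigr),\qquad
  \Psi(x,x'):=(x',x).
\]
Define the \emph{reachable sets} $\cR_k=\cR_k(f,\eta)$ by
\[
  \cR_0:=\{(0,0)\},\qquad
  \cR_{k+1}:=\operatorname{conv}\bigl(\cR_k\cup\Phi(\cR_k)\cup\Psi\Phi(\cR_k)\bigr).
\]
They are convex, nondecreasing in $k$, and invariant under $\Psi$. They contain
the iterates of two familiar methods. The first is AGD,
\begin{equation}\label{eq:agd}
  z_k=x_k+\beta_k(x_k-x_{k-1}),\qquad x_{k+1}=z_k-\gamma\nabla f(z_k).
\end{equation}
The second is the HB method obtained from \eqref{eq:ode} by central differences,
\begin{equation}\label{eq:hb}
  x_{k+1}=x_k+\beta_k(x_k-x_{k-1})-\frac{1+\beta_k}{2}\,\eta\nabla f(x_k).
\end{equation}

\begin{lemma}\label{lem:methods}
Suppose that $x_{-1}=x_0$, $(x_0,x_0)\in\cR_j$, and $\beta_k\in[0,1]$ for all $k$.
\begin{enumerate}
\item For \eqref{eq:agd} with $\gamma=\eta/4$, both $(x_k,x_k)$ and
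$(2x_k-z_k,z_k)$ belong to $\cR_{j+k}$.
\item For \eqref{eq:hb}, we have $(x_{k-1},x_k)\in\cR_{j+2k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We show by induction that $(x_{k-1},2x_k-x_{k-1})\in\cR_{j+k}$, which holds
for $k=0$. The segment from this pair to its reversal contains $(x_k,x_k)$ and
$\xi:=(2x_k-z_k,z_k)$. Hence both lie in $\cR_{j+k}$, and $\cR_{j+k+1}$ contains
\[
  \tfrac12\bigl(\xi+\Phi(\xi)\bigr)
  =\bigl(x_k,\,2z_k-x_k-2\gamma\nabla f(z_k)\bigr)=(x_k,\,2x_{k+1}-x_k).
\]

(b) Let $\xi:=(x_{k-1},x_k)$ and $\theta:=(1+\beta_k)/2$. The pairs $\xi$ and
$\Psi\Phi(\xi)$ have the same second component, $\Phi$ is affine in the first
component, and $\Phi\Psi\Phi=\Psi$. Therefore
\[
  \Phi\bigl(\theta\xi+(1-\theta)\Psi\Phi(\xi)\bigr)
  =\theta\Phi(\xi)+(1-\theta)\Psi(\xi)=(x_k,x_{k+1}),
\]
and the claim follows by induction.
\end{proof}

By a \emph{restart} of AGD, we mean replacing both $x_{k-1}$ and $x_k$ by one
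convex combination of the $x$-iterates computed so far. The set
$\{x:(x,x)\in\cR_k\}$ is convex, so Lemma~\ref{lem:methods}(a) can be applied anew
after each restart.

\subsection{Lower Bounds}

We can now state the main results. In all of them, $c_p\in(0,1/16]$ is a constant
that depends only on $p$, and
\begin{equation}\label{eq:T}
  0<\eps\le c_p(L\Delta^2)^{1/3},\qquad T:=c_p\,\Delta L^{1/4}\eps^{-7/4}.
\end{equation}

\begin{theorem}\label{thm:ode}
Let $\eps$ and $T$ satisfy \eqref{eq:T}. There is a function $f$ satisfying
Assumption~\ref{asm}, with $d\le\Delta^2L\eps^{-3}$, such that
$\norm{\nabla f(x)}>\eps$ at every point $x$ of the hull of every restarted
trajectory on $[0,T]$.
\end{theorem}

\begin{theorem}\label{thm:discrete}
Let $\eps$ and $T$ satisfy \eqref{eq:T}, and let $0<\eta\le(L\eps)^{-1/2}$. There
is a function $f_\eta$ satisfying Assumption~\ref{asm}, with
$d\le\Delta^2L\eps^{-3}$, such that
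\[
  \norm{\nabla f_\eta(x)}\ge2\eps
  \qquad\text{whenever } (x,x')\in\cR_k(f_\eta,\eta)\text{ and } k\le2T/\sqrt\eta.
\]
\end{theorem}

By \eqref{eq:T} and the definition of $L$, we have
$L\eps\le c_pL^{4/3}\Delta^{2/3}\le L_1^2/16$. Hence every $\eta\le4/L_1$ is
allowed. The first components of the pairs in $\cR_k$ form a convex set, which
also contains the second components. Lemma~\ref{lem:methods} therefore gives the
following.

\begin{corollary}\label{cor:methods}
Let $\eps$ and $T$ satisfy \eqref{eq:T}, let $x_{-1}=x_0=0$, and let the
$\beta_k\in[0,1]$ be arbitrary.
\begin{enumerate}
\item Let $0<\gamma\le1/L_1$, and run \eqref{eq:agd} on $f_{4\gamma}$ with
arbitrary restarts. No convex combination of the points $x_k,z_k$ from the first
$T/\sqrt\gamma\ge c_p\Delta L_1^{1/2}L^{1/4}\eps^{-7/4}$ iterations is
$\eps$-stationary.
\item Let $0<\eta\le4/L_1$, and run \eqref{eq:hb} on $f_\eta$. No convex
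combination of the points $x_k$ with $k\le T/\sqrt\eta$ is $\eps$-stationary.
\end{enumerate}
\end{corollary}

Theorem~\ref{thm:ode} and \eqref{eq:upper} show that the worst-case time of the
optimally tuned HB-ODE is $\Theta(\eps^{-7/4})$ for every $p\ge2$. When $L=L_2$,
the dependence on $\Delta$ and $L_2$ also matches. In that case
Corollary~\ref{cor:methods}(a) likewise matches \cite{LL} in all parameters, up to
a factor depending on $p$. For $p\ge3$, it exceeds \eqref{eq:guilty} by a factor
of order $\eps^{-1/12}/\log(1/\eps)$.

The hard functions do not depend on the friction, the momentum, or the restarts.
The bounds thus apply to adaptive rules, such as those of~\cite{OC}, and to every
realization of a randomized rule.

\subsection{Proof of Theorem~\ref{thm:discrete}}

We first build a cubic polynomial $F$ consisting of $N$ blocks, adapted to the
leapfrog parameter $h^2$, where $N\ge1$ is an integer and $h\in(0,1]$. Its
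gradient will stay bounded away from zero for $\Omega(N/h)$ steps. We then
truncate and rescale it.

Each block is a family of $3N$ oscillators whose joint response to an impulse is
nonnegative and decays quickly. The response is built from a Jackson-type kernel:
\[
  J(\theta):=\Bigl(\frac{\sin(N\theta/2)}{N\sin(\theta/2)}\Bigr)^6
  =\sum_{j\in\Z}J_j\,\mathrm e^{\mathrm ij\theta},\qquad
  K(t):=N\sin(t/N)\,J(t/N).
\]
The sequence $(J_j)$ is the threefold convolution of $\max\{N-|j|,0\}/N^2$, so it
vanishes for $|j|>3N-3$. It is even and nonincreasing in $|j|$. Indeed, finitely
supported sequences with these two properties are the nonnegative combinations of
indicators of symmetric intervals, and the convolution of two such indicators has
both properties. It follows that
\[
  K(t)=\sum_{j=1}^{3N}\kappa_j\sin(\omega_jt),\qquad
  \kappa_j:=N(J_{j-1}-J_{j+1})\ge0,\qquad \omega_j:=j/N\in(0,3].
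\]
Set $\ell:=\lfloor\pi N/h\rfloor$ and $Z:=h\sum_{r=1}^{\ell}K(hr)$. Noting that
$0<h\omega_j<\pi$, define a diagonal matrix $A$ and vectors $v,e_r\in\R^{3N}$ by
\begin{equation}\label{eq:block}
  A_{jj}:=\frac{2-2\cos h\omega_j}{h^2},\qquad
  v_j:=\sqrt{\frac{\kappa_j\sin h\omega_j}{hZ}},\qquad
  (e_r)_j:=h^2v_j\frac{\sin rh\omega_j}{\sin h\omega_j}\quad(r\ge1).
\end{equation}
Put $e_r:=0$ for $r\le0$. Finally, let $\lambda_r:=\ip{v}{e_r}$ for
$1\le r\le\ell$, and $\lambda_r:=0$ for all other $r$.

\begin{lemma}\label{lem:block}
There is an absolute constant $C_0\ge1$ such that:
\begin{enumerate}
\item $0\preceq A\preceq9I$, $\norm v\le C_0$, and $\norm{e_r}\le C_0rh^2$ for
$r\ge1$;
\item $e_{r+1}-2e_r+e_{r-1}+h^2Ae_r$ equals $h^2v$ for $r=0$ and vanishes for
$r\ne0$;
\item $0\le\lambda_r\le C_0h(1+hr)^{-5}$ for $r\ge1$, $\sum_r\lambda_r=1$, and
$\sum_r\lambda_r(1+hr)^2\le C_0$;
\item $\ip{e_r}{e_s}\ge0$ whenever $r,s\ge1$ and $r+s\le\ell$.
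\end{enumerate}
\end{lemma}

\begin{proof}
We use $|\sin r\theta|\le r|\sin\theta|$, and $2\theta/\pi\le\sin\theta\le\theta$
on $[0,\pi/2]$. These give
\[
  0\le K(t)\le t\min\{1,(\pi/t)^6\}\quad(0<t\le\pi N),\qquad
  K(t)\ge(2/\pi)^7t\quad(0\le t\le1).
\]
Summing the last bound over $t=hr\le1$ yields $Z\ge(2/\pi)^7/4$. By
\eqref{eq:block}, $\ip{v}{e_r}=hK(hr)/Z$ for $r\ge1$. This proves the first two
claims of (c), and the third follows from $\sum_{r\ge1}h(1+hr)^{-3}\le1/2$.

Since $e_1=h^2v$, we have $\norm v^2=K(h)/(hZ)\le1/Z$. Together with
$A_{jj}\le\omega_j^2$, this gives (a). Part (b) is the recurrence
$\sin(r+1)\theta+\sin(r-1)\theta=2\cos\theta\sin r\theta$. For (d), let $r\le s$.
The telescoping identity
\[
  \sin r\theta\,\sin s\theta=\sin\theta\sum_{n=0}^{r-1}\sin(s-r+1+2n)\theta
\]
shows that $\ip{e_r}{e_s}=h^2\sum_{n=0}^{r-1}\lambda_{s-r+1+2n}\ge0$.
\end{proof}

We couple $N$ blocks weakly, with the absolute constant
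$\delta:=(64C_0^2)^{-2}$. Every vector $u\in\R^N$ is extended by $u_0:=\delta$
and $u_{N+1}:=0$. Define
\begin{align*}
  P(u)&:=\sum_{i=1}^N\Bigl(\frac{u_i^2}{2}-\frac{u_i^3}{6}+\delta u_{i-1}u_i\Bigr),\\
  g_i(u)&:=\partial_iP(u)=u_i-\frac{u_i^2}{2}+\delta(u_{i-1}+u_{i+1}).
\end{align*}
For $y=(y_1,\dots,y_N)\in(\R^{3N})^N$, let $u(y):=(\ip{v}{y_i})_{i=1}^N$ and
\begin{equation}\label{eq:F}
  F(y):=\frac12\sum_{i=1}^N\ip{y_i}{Ay_i}-P(u(y)),\qquad\text{so that}\qquad
  \nabla_iF(y)=Ay_i-g_i(u(y))\,v.
\end{equation}
Two properties of $g=(g_1,\dots,g_N)$ drive the proof: each $g_i$ is
\emph{concave} on $\R^N$, and it is \emph{nondecreasing} in every variable on
$[0,1]^N$.

We describe states by the forces that generate them. Let
$a,b\colon\Z\to[0,\infty)^N$ be finitely supported. The force $a$ acts forward in
time and $b$ acts backward in time, producing
\[
  Y_i(n):=\sum_{r\ge1}\bigl(a_i(n-r)+b_i(n+r)\bigr)e_r,\qquad
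  U_i(n):=\sum_{r\ge1}\bigl(a_i(n-r)+b_i(n+r)\bigr)\lambda_r.
\]
By Lemma~\ref{lem:block}(b),
\begin{equation}\label{eq:wave}
  Y_i(n+1)-2Y_i(n)+Y_i(n-1)=-h^2\bigl(AY_i(n)-(a_i(n)+b_i(n))\,v\bigr).
\end{equation}
In view of \eqref{eq:F}, a frictionless motion would correspond to $a+b=g(U)$. We
relax this equation, and call $(a,b)$ \emph{admissible} if
\begin{equation}\label{eq:adm}
  a(n)+b(n)\le g(U(n))\qquad\text{for all }n\in\Z.
\end{equation}
The admissible pairs form a convex set, because $U$ is linear in $(a,b)$ and $g$
is concave. This set contains $(0,0)$ and is invariant under time shifts. The next
lemma is the key estimate: admissibility alone confines $U$ to the region where
$g$ is monotone.

\begin{lemma}\label{lem:apriori}
Every admissible pair satisfies $0\le U_i(n)\le1/4$ and $0\le g_i(U(n))\le1/2$
for all $1\le i\le N$ and $n\in\Z$.
\end{lemma}

\begin{proof}
The lower bounds follow from $a,b,\lambda\ge0$ and \eqref{eq:adm}. The upper bound
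on $g$ follows from that on $U$. By shift invariance, it remains to prove
$U_i(0)\le1/4$.

Let $(w_n)_{n\in\Z}$ be the probability weights proportional to
$(1+\delta h|n|)^{-2}$, and write $\E[\phi]:=\sum_nw_n\phi(n)$. The normalizing
sum is at most $1+2/(\delta h)\le3/(\delta h)$. Hence, for $r\ge1$,
\begin{equation}\label{eq:weights}
  w_n\ge\frac{\delta h}{3(1+h|n|)^2},\qquad
  w_{n\pm r}\le(1+\delta hr)^2w_n\le\bigl(1+\delta(1+hr)^2\bigr)w_n.
\end{equation}
Put $s:=a+b$. By \eqref{eq:weights} and Lemma~\ref{lem:block}(c),
\begin{equation}\label{eq:mean}
  \E[U_i]=\sum_n\sum_{r\ge1}\lambda_r\bigl(w_{n+r}a_i(n)+w_{n-r}b_i(n)\bigr)
  \le(1+C_0\delta)\,\E[s_i].
\end{equation}
Let $\nu:=\max_{0\le i\le N}\E[U_i^2]^{1/2}$, where $U_0\equiv\delta$. Since
$0\le s_i\le U_i+\delta(U_{i-1}+U_{i+1})$, we have
$\E[s_i]\le\E[s_i^2]^{1/2}\le2\nu$. Averaging \eqref{eq:adm} and using
\eqref{eq:mean}, we obtain, for $1\le i\le N$,
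\[
  \tfrac12\E[U_i^2]\le\E[U_i]-\E[s_i]+2\delta\nu
  \le2C_0\delta\nu+2\delta\nu\le4C_0\delta\nu.
\]
Thus $\nu\le8C_0\delta$; this also holds if the maximum defining $\nu$ is attained
at $i=0$. Moreover,
\[
  \sum_{n\ne0}\frac{\lambda_{|n|}^2}{w_n}
  \le\frac{6C_0^2}{\delta}\sum_{r\ge1}\frac{h}{(1+hr)^8}\le\frac{C_0^2}{\delta}.
\]
The Cauchy--Schwarz inequality now gives
\[
  U_i(0)\le\sum_{n\ne0}\lambda_{|n|}s_i(n)
  \le\frac{C_0}{\sqrt\delta}\,\E[s_i^2]^{1/2}
  \le16C_0^2\sqrt\delta=\frac14.\qedhere
\]
\end{proof}

To track how far the forces have spread along the chain, define
\[
  M(a,b):=h\sum_{i=1}^N2^i\Bigl(\sum_{n\le0}a_i(n)+\sum_{n\ge1}b_i(n)\Bigr).
\]
For an integer $k\ge0$, let $\cA_k$ be the set of admissible pairs such that
\begin{equation}\label{eq:Ak}
  a(n)=0\ \ (n\le-k),\qquad b(n)=0\ \ (n\ge k+1),\qquad
  1+M(a,b)\le(1+2C_0h)^k.
\end{equation}
The sets of states announced in the introduction are
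\[
  \cS_k:=\{(Y(0),Y(1)):(a,b)\in\cA_k\}.
\]
If $(a,b)\in\cA_k$ and $n\in\{0,1\}$, then $Y_i(n)$ is a nonnegative combination
of $e_1,\dots,e_k$. Its coefficients involve only those values of $a$ and $b$ that
appear in $M(a,b)$. Since $\lambda_r\le C_0h$, for $k\le\ell$ we get
\begin{equation}\label{eq:readout}
  u(Y(n))=U(n),\qquad \sum_{i=1}^N2^iU_i(n)\le C_0M(a,b)\qquad(n=0,1).
\end{equation}

\begin{lemma}\label{lem:invariance}
The sets $\cS_k$ are convex, nondecreasing in $k$, invariant under $\Psi$, and
contain $(0,0)$. If $k\le\ell$ and $(y,y')\in\cS_k$, then
\[
  \bigl(y',\,2y'-y-h^2\nabla F(y')\bigr)\in\cS_{k+1}.
\]
\end{lemma}

\begin{proof}
The sets $\cA_k$ are convex, nondecreasing, and contain $(0,0)$. The same holds
for their linear images $\cS_k$. Replacing $(a(n),b(n))$ by $(b(1-n),a(1-n))$
replaces $Y(n)$ and $U(n)$ by $Y(1-n)$ and $U(1-n)$. It preserves \eqref{eq:adm}
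and \eqref{eq:Ak}, so $\cS_k$ is invariant under $\Psi$.

Let $(a,b)\in\cA_k$ generate $(y,y')$. We increase the forward force at time $1$
until \eqref{eq:adm} is an equality there:
\[
  a^+(1):=g(U(1))-b(1),\qquad a^+(n):=a(n)\quad(n\ne1).
\]
By \eqref{eq:adm} and Lemma~\ref{lem:apriori}, $0\le a_i^+(1)-a_i(1)\le1/2$. Let
$Y^+$ and $U^+$ correspond to $(a^+,b)$. They agree with $Y$ and $U$ for $n\le1$,
and for every $n$,
\[
  U_i(n)\le U_i^+(n)=U_i(n)+\lambda_{n-1}\bigl(a_i^+(1)-a_i(1)\bigr)\le\tfrac34.
\]
Monotonicity gives $g(U^+(n))\ge g(U(n))$, so $(a^+,b)$ is admissible. By
\eqref{eq:F}, \eqref{eq:wave}, and \eqref{eq:readout},
\[
  Y^+(2)=2y'-y-h^2\nabla F(y').
\]
The shifted pair $\tilde a(n):=a^+(n+1)$, $\tilde b(n):=b(n+1)$ is therefore
admissible and generates the required state. It satisfies the support conditions
in \eqref{eq:Ak} for $k+1$. Finally, by \eqref{eq:readout},
\begin{align*}
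  M(\tilde a,\tilde b)-M(a,b)
  &\le h\sum_{i=1}^N2^ig_i(U(1))\\
  &\le h\Bigl(\bigl(1+\tfrac52\delta\bigr)\sum_{i=1}^N2^iU_i(1)+2\delta^2\Bigr)
  \le2C_0h\bigl(1+M(a,b)\bigr).
\end{align*}
Hence $(\tilde a,\tilde b)\in\cA_{k+1}$.
\end{proof}

The bound on $M$ keeps the last readout close to zero for $\Omega(N/h)$ steps.
During this time there is a first block whose readout is below $\delta$. We next
show that the gradient in that block is large.

\begin{lemma}\label{lem:gradient}
There are absolute constants $c_0\in(0,1/2]$ and $N_0\in\mathbb N$ with the
following property. If $N\ge N_0$ and $kh\le N/(4C_0)$, then $k\le\ell$, and every
$(y,y')\in\cS_k$ satisfies
\[
  u(y)\in[0,1/4]^N,\qquad \norm{\nabla F(y)}\ge4c_0.
\]
\end{lemma}

\begin{proof}
Let $W:=\lceil4C_0/(\delta^2h)\rceil$, so that $Wh\le C_1:=5C_0/\delta^2$. Choose
$N_0\ge C_1$ with $C_0(\sqrt{\mathrm e}/2)^{N_0}<\delta$. Then $(k+W)h\le\pi N$,
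and hence $k+W\le\ell$.

Write $u:=u(y)$. By \eqref{eq:readout} and Lemma~\ref{lem:apriori},
$u\in[0,1/4]^N$ and $g(u)\in[0,1/2]^N$. By \eqref{eq:Ak} and \eqref{eq:readout},
\[
  u_N\le2^{-N}C_0\,\mathrm e^{2C_0kh}\le C_0(\sqrt{\mathrm e}/2)^N<\delta.
\]
Since $u_0=\delta$, some $i\in\{1,\dots,N\}$ satisfies $u_i<\delta\le u_{i-1}$.

We test $\nabla_iF(y)$ against $\zeta:=\sum_{r=1}^W(1-r/W)e_r$. Summation by parts
and Lemma~\ref{lem:block}(b) give
\[
  A\zeta=v-\frac{e_W}{Wh^2}.
\]
The vector $y_i$ is a nonnegative combination of $e_1,\dots,e_k$, so
$\ip{e_W}{y_i}\ge0$ by Lemma~\ref{lem:block}(d). Thus $\ip{\zeta}{Ay_i}\le u_i$.
By Lemma~\ref{lem:block}(c),
\[
  \ip{\zeta}{v}\ge\sum_{r=1}^{\ell}\Bigl(1-\frac rW\Bigr)\lambda_r
  \ge1-\frac{C_0}{Wh}\ge1-\frac{\delta^2}{4}.
\]
Combining these bounds with \eqref{eq:F}, we obtain
\[
  \ip{\zeta}{\nabla_iF(y)}
  \le u_i-g_i(u)+\frac{\delta^2}{4}
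  =\frac{u_i^2}{2}-\delta(u_{i-1}+u_{i+1})+\frac{\delta^2}{4}
  \le-\frac{\delta^2}{4}.
\]
Lemma~\ref{lem:block}(a) gives $\norm\zeta\le C_0(Wh)^2\le C_0C_1^2$. The claim
follows with $c_0:=\delta^2/(16C_0C_1^2)$.
\end{proof}

It remains to make $F$ bounded below without creating large derivatives. Put
$\sigma:=N^{-1/3}$. The scaling $x\mapsto\sigma^3F(x/\sigma)$ multiplies $q$th
derivatives by $\sigma^{3-q}$. This factor is large for $q\ge4$, which is why we
took $F$ to be cubic.

\begin{lemma}\label{lem:cutoff}
There is a $C^\infty$ function $\hat f$ on $(\R^{3N})^N$ such that:
\begin{enumerate}
\item $\hat f(x)=\sigma^3F(x/\sigma)$ in a neighborhood of every point $\sigma y$
with $u(y)\in[0,1/4]^N$;
\item $\hat f(0)-\inf\hat f\le2$;
\item for each $q\ge1$, $\sup_x\norm{D^{q+1}\hat f(x)}\le\Lambda_q$, where
$\Lambda_q$ depends only on $q$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $u\in\R^N$, define $B(u):=\sum_{i=1}^Nu_i^4$ and
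\[
  Q(u):=\sigma^3P(u/\sigma)
  =\sigma^2\delta^2u_1+\frac\sigma2\sum_{i=1}^Nu_i^2
   +\sigma\delta\sum_{i=2}^Nu_{i-1}u_i-\frac16\sum_{i=1}^Nu_i^3.
\]
Fix a $C^\infty$ function $\chi\colon\R\to[0,1]$ that equals $1$ on $[-1,1]$ and
vanishes outside $[-2,2]$. Set
\begin{equation}\label{eq:fhat}
  G:=Q\,\chi(Q)\,\chi(B),\qquad
  \hat f(x):=\frac\sigma2\sum_{i=1}^N\ip{x_i}{Ax_i}-G(u(x)).
\end{equation}
On $[0,\sigma/4]^N$ we have $|Q|\le1/32+\delta/16<1$ and
$B\le N\sigma^4/256<1$, which gives (a). Part (b) follows from $\hat f(0)=0$,
$A\succeq0$, and $|G|\le2$.

For (c), consider the set $\{B\le2\}$, outside which $G$ vanishes. On this set,
\[
  \max_i|u_i|\le2^{1/4},\qquad \sum_iu_i^4\le2,\qquad
  \sum_iu_i^6\le2\sqrt2,\qquad \sigma\norm u\le N^{-1/3}(2N)^{1/4}\le2.
\]
Thus $\norm{\nabla Q}$ and $\norm{\nabla B}$ are bounded there by an absolute
constant. The quadratic part of $Q$ has a Hessian of norm at most $2$. For
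$q\ge2$, the $q$th derivative of a sum $\sum_i\phi(u_i)$ has norm at most
$\max_i|\phi^{(q)}(u_i)|$. Hence all derivatives of $Q$ and $B$ of positive order
are bounded on $\{B\le2\}$ by an absolute constant.

Now $G$ is the composition of $(Q,B)$ with the fixed, compactly supported function
$(s,t)\mapsto s\chi(s)\chi(t)$. By the chain rule, $\norm{D^qG}$ is bounded in
terms of $q$ alone. Since $\norm A\le9$ and the linear map $x\mapsto u(x)$ has
norm at most $C_0$, part (c) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:discrete}]
Set
\[
  \rho:=\max\Bigl\{c_0^{-1/3},\ \max_{1\le q\le p}\Lambda_q^{1/(q+1)}\Bigr\},\qquad
  R:=\rho\Bigl(\frac\Delta L\Bigr)^{1/3}
   =\rho\max_{1\le q\le p}\Bigl(\frac{\Delta}{L_q}\Bigr)^{1/(q+1)},
\]
and
\[
  \bar N:=\Bigl(\frac{c_0\Delta}{R\eps}\Bigr)^{3/2}
   =\Bigl(\frac{c_0}{\rho}\Bigr)^{3/2}\Delta L^{1/2}\eps^{-3/2},\qquad
  N:=\lfloor\bar N\rfloor,\qquad
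  h^2:=\frac{\eta\Delta\sigma}{2R^2}.
\]
By \eqref{eq:T}, $\bar N\ge(c_0/(\rho c_p))^{3/2}$. For small $c_p$, we thus have
$N\ge N_0$ and $N\ge\bar N/2$. Then $\sigma\le2\bar N^{-1/3}$, and
\[
  h^2\le\eta\Bigl(\frac{\Delta\eps}{c_0R^3}\Bigr)^{1/2}\le\eta\sqrt{L\eps}\le1,
\]
so the preceding construction applies. Define
\[
  f_\eta(x):=\frac\Delta2\,\hat f(x/R).
\]
This function satisfies Assumption~\ref{asm}, by Lemma~\ref{lem:cutoff} and
$\Delta\Lambda_qR^{-q-1}\le L_q$. Its dimension is $3N^2\le\Delta^2L\eps^{-3}$.

Whenever $u(y)\in[0,1/4]^N$, Lemma~\ref{lem:cutoff}(a) gives
\[
  \nabla f_\eta(R\sigma y)=\frac{\Delta\sigma^2}{2R}\nabla F(y),
  \qquad\text{and hence}\qquad
  \eta\nabla f_\eta(R\sigma y)=R\sigma\,h^2\nabla F(y).
\]
By Lemma~\ref{lem:gradient} and invariance under $\Psi$, this applies to both
components of every pair in $\cS_k$ with $k\le N/(4C_0h)$.
Lemma~\ref{lem:invariance} and induction on $k$ then show that
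$\cR_k(f_\eta,\eta)\subseteq R\sigma\,\cS_k$ for these $k$. Therefore every
$(x,x')\in\cR_k(f_\eta,\eta)$ satisfies
\[
  \norm{\nabla f_\eta(x)}\ge\frac{\Delta\sigma^2}{2R}\cdot4c_0
  \ge\frac{2c_0\Delta}{R}\,\bar N^{-2/3}=2\eps.
\]
Finally, for small $c_p$,
\[
  \frac{N}{4C_0h}
  \ge\frac{(c_0/\rho)^{3/2}}{8C_0}\cdot\frac{\Delta L^{1/4}\eps^{-7/4}}{\sqrt\eta}
  \ge\frac{2T}{\sqrt\eta}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ode}}

We let the step size tend to zero. The numbers $N$ and $R$ above do not depend on
$\eta$, so all the $f_\eta$ are defined on the same space. As $\eta\to0$, we have
$h\to0$ and
\[
  Z\to Z_0:=\int_0^{\pi N}K(t)\,dt>0,\qquad
  A_{jj}\to\omega_j^2,\qquad v_j\to\sqrt{\kappa_j\omega_j/Z_0}.
\]
Define $f(x):=\frac\Delta2\hat f(x/R)$, using these limits in \eqref{eq:fhat}. The
bounds $0\preceq A\preceq9I$ and $\norm v\le C_0$ persist, so $f$ satisfies
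Assumption~\ref{asm}. Moreover, $\nabla f_\eta\to\nabla f$ uniformly on bounded
sets.

For small $\tau>0$, write $\eta=4\tau^2$ and define
\begin{align*}
  X_\tau(t)&:=\{x:(x,x)\in\cR_{\lfloor t/\tau\rfloor}(f_\eta,\eta)\},\\
  X(t)&:=\Bigl\{x:\lim_{\tau\to0}\operatorname{dist}(x,X_\tau(t))=0\Bigr\}.
\end{align*}
The sets $X(t)$ are convex, nondecreasing in $t$, and contain $0$. The last lemma
shows that they contain the continuous motion.

\begin{lemma}\label{lem:limit}
Let $x\colon[t',t'']\to\R^d$, with $0\le t'<t''\le T$, be a $C^1$ curve that
satisfies conditions \textup{(a)} and \textup{(b)} of Definition~\ref{def:traj}
for $f$. If $x(t')\in X(t')$, then $x(t)\in X(t)$ for all $t\in[t',t'']$.
\end{lemma}

\begin{proof}
For $t'\le r\le s\le t''$, let $H(r,s):=\exp(-\int_r^s\alpha)\in[0,1]$, with
$\exp(-\infty)=0$. Apply variation of constants from an interior time, and let
that time decrease to $t'$. Since $\dot x(t')=0$, this gives
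$\dot x(s)=-\int_{t'}^sH(r,s)\nabla f(x(r))\,dr$ for $t'<s<t''$. Therefore
\begin{equation}\label{eq:integral}
  x(t)=x(t')-\iint_{t'<r<s<t}H(r,s)\nabla f(x(r))\,dr\,ds.
\end{equation}

Choose $x_0=x_0(\tau)\in X_\tau(t')$ converging to $x(t')$, and put
$s_k:=t'+k\tau$. As long as $s_k\le t''$, run \eqref{eq:agd} on $f_\eta$ with
\[
  x_{-1}=x_0,\qquad\gamma=\tau^2,\qquad\beta_0=0,\qquad
  \beta_k=H(s_{k-1},s_k)\quad(k\ge1).
\]
Unrolling the recursion gives
\begin{equation}\label{eq:sum}
  x_{k+1}-x_k=-\tau^2\sum_{l=0}^kH(s_l,s_k)\nabla f_\eta(z_l).
\end{equation}
Consequently, $\norm{z_n-x_0}\le2T\tau\sum_{l<n}\norm{\nabla f_\eta(z_l)}$. The
gradients are $L_1$-Lipschitz and uniformly bounded at the origin. The discrete
Gr\"onwall inequality thus bounds $z_n$ uniformly in $n$ and $\tau$. By
\eqref{eq:sum}, it follows that $\norm{z_n-x_n}=O(\tau)$.

The integrand in \eqref{eq:integral} is bounded, and it is continuous on the open
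triangle $t'<r<s<t''$. Dominated convergence and the convergence of
$\nabla f_\eta$ give, uniformly in $n$,
\[
  x(s_n)=x_0-\tau^2\sum_{0\le l\le k<n}H(s_l,s_k)\nabla f_\eta(x(s_l))+o(1).
\]
Comparing this with the sum of \eqref{eq:sum} over $k<n$, we get
\[
  \norm{x_n-x(s_n)}\le o(1)+L_1T\tau\sum_{l<n}\norm{x_l-x(s_l)}.
\]
A second application of Gr\"onwall's inequality yields
$\max_n\norm{x_n-x(s_n)}\to0$.

Now take $n=\lfloor(t-t')/\tau\rfloor$, so that $x_n\to x(t)$. Since
$\lfloor t'/\tau\rfloor+n\le\lfloor t/\tau\rfloor$, Lemma~\ref{lem:methods}(a)
gives $x_n\in X_\tau(t)$. Hence $x(t)\in X(t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ode}]
Consider a restarted trajectory for $f$ on $[0,T]$. We show by induction that the
image of $x^j$ lies in $X(t_{j+1})$. The starting point $x^j(t_j)$ lies in
$X(t_j)$: for $j=0$ it is the origin, and for $j\ge1$ this follows from the
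induction hypothesis and convexity. Lemma~\ref{lem:limit} completes the induction
step. The hull is therefore contained in $X(T)$.

Since $T/\tau=2T/\sqrt\eta$, Theorem~\ref{thm:discrete} gives
$\norm{\nabla f_\eta}\ge2\eps$ on $X_\tau(T)$. Letting $\tau\to0$, we conclude
that $\norm{\nabla f}\ge2\eps>\eps$ on $X(T)$.
\end{proof}

\section{Discussion and Future Work}

The constant friction and exponential averaging of~\cite{OMT} already attain the
best dimension-free exponent available to the HB-ODE. Nonnegative friction control,
restarts within the convex hull, and additional Lipschitz derivatives do not lower
it. The proof also indicates what these mechanisms lack. They keep every readout
$u_i$ nonnegative, whereas the cubic terms of $F$ decrease rapidly in the negative
directions. A negative curvature step can try both signs of a direction and is not
subject to this restriction.

The result has three limitations, each of which suggests a question. First, our
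function has $\Theta(\eps^{-3})$ variables, and the argument does not determine the
optimal time in fixed dimension. Second, it relies on exact gradients and an exact
starting point. Random perturbations can make some $u_i$ negative, so perturbed
dynamics are not covered. Third, the discrete construction depends on the leapfrog
parameter $\eta$. It does not cover changing step sizes, as
in~\cite{MT1,MT2,US}, or the restarted HB method of~\cite{LL}, whose restarts are
not of the form~\eqref{eq:hb}. It would be interesting to know whether these
particular algorithms also need $\Omega(\eps^{-7/4})$ iterations when the third
derivative is Lipschitz.

\end{document}
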